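\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\bm{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The possible invariances of a continuous dependence measure -- automatic smoothness and the maximality of the copula approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which invariances, in addition to translations and scalings, a continuous measure of dependence between random vectors can have. No differentiability is assumed: the transformations may be arbitrary continuous injections, or Borel bijections which preserve null sets. There are only two cases. Either, in suitable linear coordinates, the transformations act monotonically on some single coordinates and by rational maps from one finite-dimensional group on the others. Then there is an invariant measure with a uniformly $\sqrt N$-consistent estimator. Or every invariant continuous measure misses some linear dependence. Thus the monotone maps of copula theory are the only source of non-smooth invariance.

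It follows that invariance under taking logarithms already forces a measure to equal its copula version, and that copula invariance cannot be enlarged beyond reflections and permutations of coordinates. We also show that the normalized $L^p$ distances of a copula from independence are at most one in every dimension.
\end{abstract}

\noindent\textit{2020 MSC:} Primary 62H20, Secondary 62H05, 57S05

\section{Introduction}

A dependence measure should not react to a change of units, and often it should ignore far more drastic changes of scale. R\'enyi \cite{Ren} asked for invariance under all measurable bijections. This is incompatible with continuity under weak convergence \cite{KS,MS}. Schweizer and Wolff \cite{SW} kept only the monotone maps, added continuity as an axiom, and arrived at copulas. For several random vectors B\"ottcher \cite{Boe} gave a general construction: the distributional transform turns any measure, in particular distance multivariance and dHSIC, into one which is invariant under increasing maps of each coordinate. Other measures are invariant under similarities \cite{MS} or affine maps \cite{DEGR}. A discussion of the axioms is named in \cite{Boe} as a task for future work, see also \cite{Boe2}.

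A large gap separates these examples from R\'enyi's requirement. Can a copula measure be given a further invariance? Is there another family of non-smooth maps which could play the role of the monotone maps for vectors? We close the gap for families containing the translations and scalings, by listing all those which admit an invariant continuous dependence measure.

The main point is that no smoothness is assumed. Such an assumption would exclude the basic example, since monotone maps need not be differentiable. For smooth transformations the question belongs to the theory of transitive Lie algebras of Lie and Cartan, see e.g.\ \cite{GQS}. A homeomorphism, however, provides no vector field to start from. We attach a Lie algebra instead to the closed invariant sets of samples, through their one-sided normals. A compactness lemma shows that a transformation close to the identity is almost generated by this algebra. Iterating this over all scales proves that it is differentiable, apart from its monotone coordinates.

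The closest results for homeomorphisms known to us concern the line \cite{Alp}, the circle \cite{GM}, partly the two-sphere \cite{KT}, or one particular geometry, as in \cite{Zee}. A related alternative between linearity and free movement of finite point sets is proved in \cite{CLLS} for Lipschitz control systems with full affine invariance. We borrow the invariance criterion of Bony and Brezis \cite{Bon,Bre}, the rank one criterion for finite type \cite{GQS,Smi}, the scheme of De Giorgi's improvement of flatness, and the averaging device of Bochner and Montgomery \cite{BM}. Deducing rationality from a finite-dimensional algebra of polynomial vector fields is an idea of Koecher \cite{Koe}.

Section \ref{sec:class} states the classification, and Section \ref{sec:meas} constructs a measure for each admissible family. Section \ref{sec:cop} treats the copula case, including the normalization axiom. After a summary in Section \ref{sec:sum}, the longer proofs are given in Section \ref{sec:tech}.

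\section{Classification of invariant dependence measures}\label{sec:class}

\subsection{Families of transformations}

A \textit{transformation} of $\R^p$ is a map $g:U_g\to\R^p$ of one of two kinds:
\begin{itemize}
\item a continuous injection on a non-empty open convex set $U_g$;
\item a Borel bijection of $U_g=\R^p$ such that $g$ and $g^{-1}$ map Lebesgue null sets to null sets.
\end{itemize}
A \textit{family} $\G$ is any set of transformations which contains all homotheties $x\mapsto a+rx$, $a\in\R^p$, $r>0$. It need not be a group.

A \textit{configuration} is a tuple $x=(x_1,\dots,x_N)\in(\R^p)^N$. If all $x_j$ lie in $U_g$ we write $g(x)=(g(x_1),\dots,g(x_N))$. Two configurations are \textit{equivalent} if finitely many such steps and their inverses, with $g\in\G$, lead from one to the other. They are \textit{inseparable} if they can be made equivalent by arbitrarily small perturbations of both. The family is \textit{blind in the direction} $v\neq0$ if $(x_1,\dots,x_N)$ and $(x_1+s_1v,\dots,x_N+s_Nv)$ are inseparable for all $N$, $x_j\in\R^p$ and $s_j\in\R$.

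The family has \textit{normal form} if there are linear coordinates $(t,z)\in\R^k\times\R^{p-k}$, $0\le k\le p$, and a finite-dimensional space $E$ of polynomials in $z$ containing the affine functions, such that every $g\in\G$ is continuous and
\begin{equation}\label{eq:nf}
g(t,z)=\big(g_1(t_{\sigma(1)}),\dots,g_k(t_{\sigma(k)}),h(z)\big),\qquad \{w\cdot(f\circ h):f\in E\}=E .
\end{equation}
Here $\sigma$ is a permutation, the $g_j$ are strictly monotone and $w$ is a positive function, all depending on $g$. Taking for $f$ the constant $1$ and the coordinates shows that $h$ is rational and is determined by an element of $GL(E)$.

The case $k=p$ is copula invariance. If $E$ consists of the affine functions, the maps $h$ are the projective maps. Adding $|z|^2$ to $E$ gives the M\"obius maps. The span of $1,z_1,\dots,z_1^m,z_2$ allows the polynomial shears $(z_1,z_2+P(z_1))$ with $\deg P\le m$.

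Our main result is proved in Section \ref{sec:proof}.

\begin{theorem}[Dichotomy]\label{thm:main}
Every family either has normal form or is blind in some direction.
\end{theorem}

\subsection{Dependence measures and tests}

Let $n\ge2$ and $\X=(X_1,\dots,X_n)$, where $X_i$ has values in $\R^{d_i}$, and let $\G_i$ be a family on $\R^{d_i}$. A \textit{dependence measure} is a real function $d$ of the distribution of $\X$, defined at least for bounded $\X$, which vanishes exactly when $X_1,\dots,X_n$ are independent. It is \textit{continuous} if $d(\X_m)\to d(\X)$ whenever the $\X_m$ are uniformly bounded and converge in distribution to some $\X$ with a Lebesgue density. It is \textit{invariant} if its value is unchanged when $X_i$ is replaced by $g(X_i)$, provided that $g\in\G_i$, $X_i\in U_g$ almost surely and both values are defined. A statistic is invariant if it is unchanged when such a $g$ is applied to the $i$th vector of all observations.

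\begin{lemma}\label{lem:insep}
Let $\X$ and $\X'$ have densities and differ only in the $i$th vector. Suppose that, for any number of independent copies of $(\X,\X')$, the configurations formed by the copies of $X_i$ and of $X_i'$ are almost surely inseparable. Then every invariant, almost everywhere continuous statistic has almost surely the same value on the two samples. If $\X,\X'$ are bounded, then $d(\X)=d(\X')$ for every invariant continuous $d$.
\end{lemma}
\begin{proof}
Almost surely both samples are continuity points of the statistic, which gives the first claim. For the second, fix a realization for which both sequences of empirical distributions converge weakly to the true ones. At sample size $N$ replace the two configurations by equivalent ones at distance less than $1/N$. The modified empirical distributions have equal values of $d$, and their limits are unchanged.
\end{proof}

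\begin{theorem}[Existence of invariant measures and tests]\label{thm:exist}
The following are equivalent.
\begin{enumerate}[(a)]
\item There is an invariant continuous dependence measure.
\item There is a sequence of invariant, almost everywhere continuous tests of independence of some level $\alpha<1$ which is consistent against every dependent non-degenerate normal distribution.
\item Each $\G_i$ has normal form.
\end{enumerate}
\end{theorem}
\begin{proof}
That (c) implies (a) and (b) is Theorem \ref{thm:kappa} below. If (c) fails, then by Theorem \ref{thm:main} some family, say $\G_1$, is blind in a direction $v$. Let $\X$ have independent coordinates, let $X_{2,1}$ be the first coordinate of $X_2$ and put
\[
\X'=(X_1+cX_{2,1}v,X_2,\dots,X_n),\qquad c\neq0 .
\]
The vectors in $\X'$ are dependent, and Lemma \ref{lem:insep} applies. Uniform coordinates give $d(\X')=d(\X)=0$. Standard normal coordinates show that the power against $\X'$ is at most $\alpha$ at every sample size.
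\end{proof}

Since $c$ is arbitrary, the undetected alternative can have a canonical correlation arbitrarily close to one. The proof also shows that the two cases of Theorem \ref{thm:main} exclude each other.

\begin{remark}[Rotations]
If $d_i\ge2$ and $\G_i$ contains the rotations, a normal form must have $k=0$. Otherwise every rotation would carry the linear form $t_1$ into a multiple of one of $t_1,\dots,t_k$. So the similarities and a single non-rational homeomorphism already rule out a continuous dependence measure. The impossibility theorem of \cite{MS} assumes invariance under all one-to-one measurable maps.
\end{remark}

\section{A measure for each normal form}\label{sec:meas}

Suppose that each $\G_i$ has normal form. In the corresponding coordinates let $\mathcal A_i$ be the class of the sets
\[
\{(t,z): t_1\in I_1,\dots,t_k\in I_k,\ f(z)>0\},\qquad I_1,\dots,I_k\text{ intervals},\ f\in E .
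\]
In analogy to the supremum measure of \cite{SW}, define for arbitrary distributions
\[
\kappa(\X)=\sup_{A_i\in\mathcal A_i}\Big|\Prob(X_1\in A_1,\dots,X_n\in A_n)-\prod_{i=1}^n\Prob(X_i\in A_i)\Big| .
\]
Let $\kappa_N$ be its value at the empirical distribution of $N$ independent copies of $\X$.

\begin{theorem}[Properties of $\kappa$]\label{thm:kappa}
$\kappa$ is an invariant continuous dependence measure. There is a constant $C$, depending only on the normal forms, such that $\E|\kappa_N-\kappa(\X)|\le C/\sqrt N$ for every distribution. The test which rejects if $\kappa_N>C/(\alpha\sqrt N)$ is invariant, almost everywhere continuous, of level $\alpha$ and consistent against all alternatives.
\end{theorem}
\begin{proof}
By \eqref{eq:nf} the sets $g^{-1}(A)$, $A\in\mathcal A_i$, are exactly the sets $A\cap U_g$, $A\in\mathcal A_i$. This gives invariance. Suppose $\kappa(\X)=0$. Choose for each $i$ a linear form in the $z$-part of $X_i$. These forms and all $t$-coordinates have the same joint distribution as under the product of the distributions of the $X_i$. Hence the characteristic function of $\X$ factorizes. The converse is clear.

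Write $\|P-Q\|$ for the supremum of $|P(A)-Q(A)|$ over the sets $A=A_1\times\dots\times A_n$. Since $\R^{d_i}\in\mathcal A_i$, we have $|\kappa(P)-\kappa(Q)|\le(n+1)\|P-Q\|$. Let $P_m\to P$ weakly, where $P$ has a density, and realize this as $\X_m\to\X$ almost surely. Let $A^m$ be non-empty sets of the above form. Along a subsequence the end points converge in $[-\infty,\infty]$, and the normalized polynomials converge to non-zero polynomials. Hyperplanes and zero sets of non-zero polynomials are null sets, so $1_{A^m}(\X_m)-1_{A^m}(\X)\to0$ almost surely. Thus $\|P_m-P\|\to0$.

The sets $A$ are intersections of a bounded number of sets from Vapnik--Chervonenkis classes, so they form such a class. For these classes the empirical distribution $P_N$ satisfies $\E\|P_N-P\|\le C'/\sqrt N$ uniformly in $P$ \cite[Sections 2.6 and 2.14]{VW}. Markov's inequality now gives the level and the consistency. Finally $\kappa_N$ takes finitely many values and, by the Tarski--Seidenberg theorem, is a semialgebraic function of the sample. So it is locally constant outside a null set.
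\end{proof}

\section{Uniqueness and range of the copula versions}\label{sec:cop}

The copula version $d_{cop}$ of \cite{Boe} evaluates $d$ at the coordinatewise distributional transform of $\X$. If $\X$ has a density, this transform applies to each coordinate its own distribution function. Let $d$ be total distance multivariance or dHSIC. Then $d_{cop}$ is continuous in our sense. Indeed, weak convergence to a distribution with continuous marginals carries over to the distributional transforms, and on the unit cube these measures are given by integrals of bounded continuous functions.

The next result, proved in Section \ref{sec:proofcop}, shows that this construction is unavoidable and that its invariance is essentially maximal.

\begin{corollary}[Uniqueness and maximality]\label{cor:cop}
Let $d$ be a continuous dependence measure which is invariant, in each argument, under the homotheties and under the coordinatewise logarithm on the positive orthant.
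\begin{enumerate}
\item $d(\X)=d_{cop}(\X)$ for all bounded $\X$ with a density.
\item Every transformation of $\R^{d_i}$ which leaves $d$ invariant is, up to a permutation of the coordinates, coordinatewise strictly monotone.
\end{enumerate}
\end{corollary}

With the invariance settled, we turn to the axiom that a measure takes values in $[0,1]$. Let $X_1,\dots,X_n$ be univariate, with arbitrary marginals, and let $C$ be the copula given by the distributional transform. Put $\Pi(u)=\prod u_i$ and $M(u)=\min u_i$. Wolff's measure \cite{Wol} and the multivariate Hoeffding $\Phi^2$ \cite{GRS} are the cases $p=1$ and $p=2$ of $\int|C-\Pi|^p/\int(M-\Pi)^p$. The bound $\Phi^2\le1$ for general $n$ was left open in \cite{GRS}. It does not follow from a pointwise comparison, since $\Pi-C$ can exceed $M-\Pi$. The following is proved in Section \ref{sec:proofrange}.

\begin{theorem}[Range]\label{thm:range}
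For every $n$-dimensional copula $C$ and every non-decreasing continuous convex $\varphi$ on $[0,1]$,
\[
\int_{[0,1]^n}\varphi(|C-\Pi|)\,du\le\int_{[0,1]^n}\varphi(M-\Pi)\,du .
\]
If $n\ge3$ and $\varphi$ is strictly increasing, equality holds only for $C=M$.
\end{theorem}

\section{Summary and outlook}\label{sec:sum}

Given invariance under translations and scalings, a continuous dependence measure can have two kinds of further invariance: monotone maps of single coordinates, and projective maps of finitely many polynomial features. Every such combination is realized by a measure which needs no moment assumptions. Our arguments leave the following open.
\begin{itemize}
\item Families of homeomorphisms which do not contain the homotheties. Lemma \ref{lem:comp} uses all scales.
\item Discontinuous Borel bijections which do not preserve null sets.
\item Whether continuity can be replaced by the existence of a uniformly consistent Borel estimator. Some such condition is needed, since maximal correlation is invariant under all Borel bijections.
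\end{itemize}

\section{Technical details}\label{sec:tech}

\subsection{Proof of Theorem \ref{thm:main} (Dichotomy)}\label{sec:proof}

Cubes are open and parallel to the axes. We write $Q_r=(-r,r)^p$, $\|\cdot\|_r$ for the supremum norm on $Q_r$, and $e^{s\xi}$ for the local flow of a smooth vector field $\xi$.

\subsubsection*{Step 1: discontinuous transformations}

Suppose that $g\in\G$ is discontinuous at $x_0$. We show that $\G$ is blind. Let $\Gamma$ be the group generated by $g$ and the homotheties. Pushing forward densities, $\Gamma$ acts on $L^1(\R^p)$ by invertible isometries. Strong convergence of these operators to an element of $\Gamma$ is preserved by products and inverses. Strong convergence to the identity implies local convergence in measure of the maps, as one sees by testing with indicators of small cubes.

We may assume $g(x_0)=0$. Choose $a_\nu\to0$ such that $b_\nu=g(x_0+a_\nu)$ stays away from $0$. The maps $\phi_\nu=g(g^{-1}(\cdot)+a_\nu)$ converge strongly to the identity, and $\phi_\nu(0)=b_\nu$. After passing to a subsequence there are two cases. If $b_\nu\to v$, put $\psi_\nu=\phi_\nu$. If $|b_\nu|\to\infty$ and $b_\nu/|b_\nu|\to v$, let $\delta_\nu$ be the homothety with centre $b_\nu$ and ratio $1-1/|b_\nu|$. It converges to the translation by $v$, and we put $\psi_\nu=\delta_\nu\phi_\nu^{-1}\delta_\nu^{-1}\phi_\nu$, so that $\psi_\nu(0)=\delta_\nu(0)$. In both cases, along a further subsequence,
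\[
\psi_\nu\in\Gamma,\qquad \psi_\nu\to\id\ \text{ almost everywhere},\qquad \psi_\nu(0)\to v\ne0 .
\]

For an index $l$ and $s_l>0$ consider the map of configurations
\[
x\mapsto\Big(x_l+s_l\,\psi_\nu\big((x_j-x_l)/s_l\big)\Big)_{j\le N}.
\]
It sends each configuration to an equivalent one. In the coordinates $x_l$ and $x_j-x_l$, $j\ne l$, it is a product of bijections preserving null sets, so it preserves the existence of a density. As $\nu\to\infty$ it converges almost everywhere to the map which adds $s_lv$ to $x_l$ and fixes the other points.

Start from a random configuration which has a density and is close to $x$. Apply these maps for $l=1,\dots,N$, each time with $\nu$ large enough. With positive probability the result is close to $(x_j+s_jv)_j$. A final translation removes the restriction $s_l>0$. So $\G$ is blind.

\subsubsection*{Step 2: normals and tangent fields}

From now on all $g\in\G$ are continuous. By invariance of domain they are homeomorphisms onto open sets. Call a set of configurations \textit{saturated} if it is a union of equivalence classes. Let $\cR$ be the collection of the closures of saturated open sets, for all $N$. Each $R\in\cR$ is saturated and is the closure of its interior. The closure of its complement belongs to $\cR$ as well. The configurations equivalent to some element of a given open set form a saturated open set. Hence
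\begin{equation}\label{eq:insep}
\text{if every $R\in\cR$ which contains $x$ also contains $x'$, then $x$ and $x'$ are inseparable.}
\end{equation}

A \textit{symmetry} is a continuous injection $g$ from an open set $U$ into $\R^p$ such that $x\in R\Leftrightarrow g(x)\in R$ for all $R\in\cR$ and $x\in U^N$. The elements of $\G$ are symmetries. So are restrictions, inverses and compositions of symmetries.

A pair $(y,\omega)\in(\R^p)^N\times(\R^p)^N$ is a \textit{normal} if there are $R\in\cR$ with $y\in R$ and $c<\infty$ such that
\begin{equation}\label{eq:normal}
\omega\cdot(x-y)\le c|x-y|^2\qquad\text{for all }x\in R .
\end{equation}
Then $((a+ry_j)_j,\omega)$ is a normal too, with the same $R$ and the constant $c/r$. If a curve in $R$ passes through $y$ and is differentiable there, its velocity is orthogonal to $\omega$.

A vector field $\xi$ on an open set $U\subset\R^p$ is \textit{tangent} if $\sum_j\omega_j\cdot\xi(y_j)=0$ for all normals with $y\in U^N$. Let $\fg$ be the space of polynomial tangent fields on $\R^p$. Since the homotheties are symmetries, $\fg$ contains the field $x\mapsto x$ and the constants. In particular $\sum_j\omega_j=0$ for every normal.

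\begin{lemma}\label{lem:flow}
\begin{enumerate}[(i)]
\item Let $\Xi$ be a smooth field on an open set $\Omega\subset(\R^p)^N$ with $\omega\cdot\Xi(y)\le0$ for all normals with $y\in\Omega$. Then a trajectory of $\Xi$ which meets some $R\in\cR$ is contained in $R$, and the inequalities are equalities.
\item The flows of smooth tangent fields are symmetries, and $\fg$ is a Lie algebra.
\item Let $\xi$ be smooth near $a$, and suppose that for every normal
\begin{equation}\label{eq:small}
\sum_j\omega_j\cdot\xi(a+ry_j)\le0\qquad\text{for all small }r>0 .
\end{equation}
Then every homogeneous term of the Taylor series of $\xi(a+\cdot)$ lies in $\fg$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $x(s)$ be a trajectory with $x(0)\in R$, and let $f(s)$ be its squared distance from $R$. If $y\in R$ is nearest to $x(s)$, then $(y,x(s)-y)$ is a normal. So for small $s\ge 0$ the upper right derivative of $f$ is at most
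\[
2(x(s)-y)\cdot\big(\Xi(x(s))-\Xi(y)\big)\le Cf(s).
\]
Hence $f=0$, and $R$ is invariant forward in time. The same holds for the closure of the complement of $R$. Thus the interior of $R$ is invariant backward in time, and by continuity so is its closure $R$. The trajectory through the base point of a normal therefore lies in $R$, which gives equality.

(ii) Apply (i) to $\Xi(x)=(\xi(x_j))_j$. For $\xi,\xi'\in\fg$ the commutator of the flows at time $s$ moves $y$, within $R$, by $s^2([\xi,\xi'](y_j))_j+O(s^3)$. Use \eqref{eq:normal}, and then exchange $\xi$ and $\xi'$.

(iii) Suppose that the terms of degree less than $m$ lie in $\fg$. They contribute nothing to \eqref{eq:small}. Division by $r^m$ shows that the term $\xi_m$ of degree $m$ satisfies $\sum_j\omega_j\cdot\xi_m(y_j)\le0$ for all normals. By (i) it is tangent.
\end{proof}

\subsubsection*{Step 3: the structure of the tangent fields}

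\begin{lemma}\label{lem:alg}
If $\G$ is not blind, there are linear coordinates $(t,z)\in\R^k\times\R^q$ with the following properties, where $\partial_i$ is the unit vector of the coordinate $t_i$.
\begin{enumerate}[(i)]
\item Every field $a(t_i)\partial_i$ is tangent.
\item The space $\fh$ of those fields in $\fg$ which depend only on $z$ and have no $t$-components is finite-dimensional. It contains the constant $z$-fields and the field $(0,z)$.
\item A smooth field on a cube which satisfies \eqref{eq:small} at every point equals $\sum_ia_i(t_i)\partial_i+\zeta(z)$ with $\zeta\in\fh$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a complex linear form $\ell\ne0$ let $K(\ell)$ be the space of all $v\in\C^p$ such that $\ell(x)^mv$ lies in the complexification $\fg_\C$ for every $m$. It is unchanged if $\ell$ is multiplied by a non-zero scalar. We first show:
\begin{equation}\label{eq:K}
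\text{if $0\neq v\in K(\ell)$, then $\ell$ is a multiple of a real form and $\ell(v)\neq0$.}
\end{equation}
Suppose not. After rescaling $v$ we have $v_0=\operatorname{Re}v\ne0$. There is $c\in\C$ such that $\lambda=\operatorname{Re}(c\ell)$ satisfies $\lambda\ne0$ and $\lambda(v_0)=0$. Indeed, if $\ell$ is a multiple of a real form, then $\ell(v)=0$ and we make $c\ell$ real. Otherwise any $c\ne0$ with $\operatorname{Re}(c\ell(v_0))=0$ will do.

Let $\Omega$ be the dense open set of configurations $y$ with distinct values $\lambda(y_j)$, and let $s_j\in\R$. For $y\in\Omega$ there is a complex polynomial $P$ with $P(\ell(y_j))=s_j$. The field $\operatorname{Re}(P(\ell)v)\in\fg$ has the value $s_jv_0$ at $y_j$. So the constant field $(s_jv_0)_j$ on $\Omega$ is orthogonal to all normals, and its trajectories stay in $\Omega$. By Lemma \ref{lem:flow}(i) and \eqref{eq:insep}, $y$ and $(y_j+s_jv_0)_j$ are inseparable. Inseparability is a closed relation, so $\G$ is blind. This proves \eqref{eq:K}.

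Consequently each non-trivial $K(\ell)$, with $\ell$ real, is spanned by one real vector $v$ with $\ell(v)=1$. Let $(\ell,v)$ and $(\ell',v')$ be two such pairs with non-proportional forms. Comparing homogeneous terms in
\[
[e^{\ell}v,e^{\ii\ell'}v']=e^{\ell+\ii\ell'}\big(\ii\ell'(v)v'-\ell(v')v\big),
\]
where $e^\ell$ is the exponential function, we see that the last vector lies in $K(\ell+\ii\ell')=\{0\}$. Thus $\ell'(v)=\ell(v')=0$. So up to multiples there are only $k\le p$ pairs $(\ell_i,v_i)$, and $\ell_i(v_j)=\delta_{ij}$. Put $t_i=\ell_i$ and complete these by coordinates $z$ which vanish on all $v_i$. Polynomial interpolation gives (i).

Let $A$ be a linear field in $\fg$ and let $P$ be the projection $t_i\partial_i$. Linear combinations of $[P,A]$ and $[P,[P,A]]$ show that $\fg$ contains the off-diagonal blocks
\[
(1-P)AP=t_ib,\qquad PA(1-P)=\lambda\partial_i,\qquad\text{where }t_i(b)=0,\ \lambda(\partial_i)=0 .
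\]
Since $[t_i^m\partial_i,t_ib]=t_i^mb$, \eqref{eq:K} gives $b=0$. Bracketing $t_i^m\partial_i$ $m$ times with $\lambda\partial_i$ yields $m!\lambda^m\partial_i$, so \eqref{eq:K} also gives $\lambda=0$. By Lemma \ref{lem:flow}(iii), a field as in (iii) therefore has a block diagonal derivative at every point. So it splits as stated, and all Taylor terms of $\zeta$ at every point lie in $\fh$. Once $\fh$ is known to be finite-dimensional, the high derivatives of $\zeta$ vanish. Then $\zeta\in\fh$, because $\fh$ is translation invariant.

It remains to bound $\dim\fh$. The space $\fh$ is graded and closed under differentiation. Hence its annihilator $I\subset\C[Z_1,\dots,Z_q]^q$ under the pairing $\sum_j(P_j(\partial)\zeta_j)(0)$ is a graded submodule, and $\fh_\C$ is the annihilator of $I$. If $P$ is homogeneous of degree $m$, its pairing with $\ell^mv$ is $m!\,P(\ell)\cdot v$. Since $K(\ell)=\{0\}$ for every form $\ell\ne0$ in $z$, the vectors $P(\ell)$, $P\in I$, span $\C^q$. So the determinants of $q$ elements of $I$ have no common zero other than $0$. By the Nullstellensatz the ideal they generate contains all monomials of large degree. By Cramer's rule this ideal multiplies $\C[Z]^q$ into $I$. Thus $\fh$ vanishes in large degrees.
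\end{proof}

From now on $\G$ is not blind and we use these coordinates. The $\omega_j$ transform as linear forms, and only the constant in \eqref{eq:normal} changes. We record two consequences of Lemma \ref{lem:alg}(i). Denoting the $t_i$-component of $\omega_j$ by $\omega_j^i$, every normal satisfies
\begin{equation}\label{eq:level}
\sum_{j:\,t_i(y_j)=c}\omega^i_j=0\qquad\text{for all }c\in\R .
\end{equation}
Moreover,
\begin{equation}\label{eq:mono}
\text{each $R\in\cR$ is mapped into itself when a non-decreasing function is applied to $t_i$.}
\end{equation}
Indeed, on a finite set a strictly increasing function agrees with a composition of flows of smooth compactly supported fields on $\R$. The general case follows since $R$ is closed.

\subsubsection*{Step 4: a compactness lemma}

The next lemma turns one-sided inequalities into uniform convergence, without any assumption of equicontinuity.

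\begin{lemma}\label{lem:comp}
Consider a set of pairs $(y,\omega)\in(\R^m)^N\times(\R^{m'})^N$, with varying $N$ and $\sum_j\omega_j=0$, and put $L_ru(a)=\sum_j\omega_j\cdot u(a+ry_j)$. Let $\mathcal P$ be a finite-dimensional space of polynomial maps $\R^m\to\R^{m'}$ with the following property: a smooth map $u$ on a cube belongs to $\mathcal P$ if, for every pair and every point $a$, we have $L_ru(a)\le0$ for all small $r>0$.

Let $u_\nu$ be uniformly bounded Borel maps on a cube $Q$. Suppose that for every pair and every compact $K\subset Q$
\begin{equation}\label{eq:asym}
\limsup_{\nu\to\infty}\,\sup_{a\in K}L_ru_\nu(a)\le0\qquad\text{for all small }r>0 .
\end{equation}
Then a subsequence converges locally uniformly on $Q$ to an element of $\mathcal P$.
\end{lemma}
\begin{proof}
Pass to a subsequence which converges weak$^*$ in $L^\infty(Q)$ to some $u$. By \eqref{eq:asym} the convolutions of $u$ with non-negative mollifiers belong to $\mathcal P$ on smaller cubes. Hence we may take $u\in\mathcal P$.

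For $e\in\R^m$ put $A_ef(x)=\int_1^2f(x+\theta e)\,d\theta$. We prove the following by downward induction on $l$. For all linearly independent $e_1,\dots,e_l$, the maps
\[
w_\nu=A_{e_1}\cdots A_{e_l}u_\nu\quad\text{converge to}\quad w=A_{e_1}\cdots A_{e_l}u
\]
locally uniformly on the open set of those $x$ for which $x+\sum_i[1,2]e_i\subset Q$. The case $l=0$ is the assertion. Note that the $w_\nu$ satisfy \eqref{eq:asym}, and that they are locally Lipschitz along $S=\operatorname{span}(e_1,\dots,e_l)$, uniformly in $\nu$. For $l=m$ the claim therefore follows from weak$^*$ convergence.

Let $l<m$, and suppose that the claim holds for $l+1$ but fails for $l$. Along a subsequence there are points $a_\nu\to a$ in the open set above with $w_\nu(a_\nu)\to w(a)+v$ and $v\ne0$. Fix a pair, an index $j_0$ and a small $r$, and let $J=\{j:y_j-y_{j_0}\in S\}$. Apply \eqref{eq:asym} at scale $\theta r$ to the points $a_\nu-\theta ry_{j_0}$, and integrate over $\theta\in[1,2]$. Fatou's lemma gives
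\[
\limsup_{\nu\to\infty}\sum_j\omega_j\cdot A_{r(y_j-y_{j_0})}w_\nu(a_\nu)\le0 .
\]
For $j\notin J$ the average converges to $w(a)+O(r)$, by the case $l+1$. For $j\in J$ it equals $w_\nu(a_\nu)+O(r)$, uniformly in $\nu$. Letting $r\to0$ and using $\sum_j\omega_j=0$, we obtain $\sum_{j\in J}\omega_j\cdot v\le0$.

As $j_0$ varies, the distinct sets $J$ partition the indices. The corresponding sums add up to zero, so each of them is zero. Choose a linear form $\lambda\ne0$ vanishing on $S$. Then $x\mapsto\sin(\lambda(x))v$ is annihilated by every $L_r$. It is not a polynomial, which contradicts the property of $\mathcal P$.
\end{proof}

\subsubsection*{Step 5: differentiable symmetries}

Let $E$ be the span of the polynomials $\det(\zeta_1,\dots,\zeta_q)$ with $\zeta_j\in\fh$, and $E=\R$ if $q=0$. By Lemma \ref{lem:alg}(ii) it is finite-dimensional and contains the affine functions of $z$.

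\begin{lemma}\label{lem:rat}
Let $g(t,z)=(\gamma(t),h(z))$ be a symmetry on a cube, where $h$ is a $C^1$ diffeomorphism onto its image. Then $f\mapsto(f\circ h)/|\det Dh|$ is a bijection of $E$. In particular $h$ is rational.
\end{lemma}
\begin{proof}
Let $\zeta\in\fh$. The curves $s\mapsto g^{-1}e^{s\zeta}g(y)$ respect $\cR$ and are differentiable at $0$. So the continuous field $h^*\zeta=(Dh)^{-1}(\zeta\circ h)$ is tangent. Its mollifications are tangent on smaller cubes, and by Lemma \ref{lem:alg}(iii) they lie in $\fh$. Hence $h^*\zeta\in\fh$. If $f=\det(\zeta_1,\dots,\zeta_q)$, then $(f\circ h)/\det Dh=\det(h^*\zeta_1,\dots,h^*\zeta_q)\in E$. The sign of $\det Dh$ is constant, and an injective linear map of $E$ into itself is bijective.
\end{proof}

\subsubsection*{Step 6: symmetries close to the identity}

\begin{lemma}\label{lem:near}
There is $\eta_0>0$ such that every symmetry $g$ on $Q_1$ with $\|g-\id\|_1\le\eta_0$ has on $Q_{1/2}$ the form $(g_1(t_1),\dots,g_k(t_k),h(z))$, where $h$ is $C^1$ and rational and $\|Dh-I\|\le1/2$.
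\end{lemma}
\begin{proof}
\textit{The $t$-coordinates.} Fix $i$ and let $H=\{t_i=0\}$. We claim that $t_i\circ g$ is constant on $H\cap Q_{1/2}$ if $\|g-\id\|_1$ is small enough. Otherwise $p\ge2$, and there are symmetries $g_\nu\to\id$, uniformly on $Q_1$, and numbers $c_\nu\to0$ such that
\[
u_\nu=1_{\{t_i\circ g_\nu>c_\nu\}}
\]
takes both values on $H\cap Q_{1/2}$.

We apply Lemma \ref{lem:comp} on $H$. Each normal provides a pair, consisting of those $y_j$ which lie in $H$ and their weights $\omega_j^i$. These weights sum to zero by \eqref{eq:level}. Suppose that a smooth function $u$ on a cube of $H$ satisfies the inequalities $L_ru\le 0$ for small $r$. Extend it to be constant in $t_i$. Splitting a normal according to the values of $t_i(y_j)$, and translating each part into $H$, shows that $u\partial_i$ satisfies \eqref{eq:small}. By Lemma \ref{lem:alg}(iii), $u$ is constant. So we can take for $\mathcal P$ the constants.

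To check \eqref{eq:asym}, let $(y,\omega)$ be a normal and let $K\subset H\cap Q_1$ be compact. Take $r$ so small that $y'_j=a+ry_j\in Q_1$ for all $j$ and $a\in K$. We have $g_\nu(y')\in R$. By \eqref{eq:mono}, also $(g_\nu(y_j')+\varepsilon u_\nu(y_j')\partial_i)_j\in R$ for every $\varepsilon>0$. So \eqref{eq:normal} gives
\[
\varepsilon\sum_j\omega_j^iu_\nu(y_j')\le cN\varepsilon^2/r+o(1),
\]
uniformly in $a\in K$. If $y_j\notin H$, then $u_\nu(y_j')=1_{\{t_i(y_j)>0\}}$ for large $\nu$, and these terms cancel by \eqref{eq:level}. Divide by $\varepsilon$, let $\nu\to\infty$ and then $\varepsilon\to0$. This proves \eqref{eq:asym}. Hence a subsequence of the $u_\nu$ converges uniformly on $H\cap Q_{1/2}$ to a constant, which is impossible. The claim follows.

By conjugation with homotheties the claim applies to each cube $a+Q_{1/4}$, $a\in Q_{3/4}$. For small $\eta_0$ this gives $t_i\circ g=g_i(t_i)$ on $Q_{3/4}$. The function $g_i$ is continuous and open, hence strictly monotone. It is increasing since it is close to the identity. By \eqref{eq:mono} we may compose $g$ with the inverses of the $g_i$, which leaves its $z$-part unchanged. It therefore remains to treat symmetries which fix $t$. We call them \textit{vertical}, and assume $q\ge1$.

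\textit{One step of approximation.} For every $\varepsilon\in(0,1)$ the following holds if $\eta$ is small enough: for each vertical symmetry $g$ on $Q_1$ with $\|g-\id\|_1\le\eta$ there is $\zeta\in\fh$ with
\begin{equation}\label{eq:flat}
\|g-\id-\zeta\|_{1/2}\le\varepsilon\eta .
\end{equation}
Otherwise take counterexamples $g_\nu$ with $\eta_\nu\to0$, and put $u_\nu=(g_\nu-\id)/\eta_\nu$, regarded as maps into $\R^q$. As pairs use the normals, keeping only the $z$-components of $\omega$. By \eqref{eq:normal}, $L_ru_\nu\le cN\eta_\nu/r$. By Lemma \ref{lem:alg}(iii) we can apply Lemma \ref{lem:comp} with $\mathcal P=\fh$, and this is a contradiction.

\textit{Iteration.} Let $D\ge1$ bound the degrees in $\fh$, and take $\varepsilon=2^{-D-3}$. Below, $C$ depends only on $\fh$ and $p$. All norms on $\fh$ are equivalent, so the coefficients of $\zeta$ in \eqref{eq:flat} are at most $C\eta$. For small $\eta$ it follows that
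\[
\|e^{-\zeta}\circ g-\id\|_{1/2}\le\varepsilon\eta+C\eta^2\le2\varepsilon\eta .
\]
Thus $g^{(1)}(x)=2e^{-\zeta}(g(x/2))$ is a vertical symmetry on $Q_1$ with $\|g^{(1)}-\id\|_1\le2^{-D-1}\eta$. Repeating this, we obtain vertical symmetries $g^{(m)}$ and fields $\zeta_m\in\fh$, where $g^{(0)}=g$ and $\zeta_0=\zeta$. Both $\|g^{(m)}-\id\|_1$ and the coefficients of $\zeta_m$ are at most $C2^{-(D+1)m}\eta$. With $\tilde\zeta_j(x)=2^{-j}\zeta_j(2^jx)$ we have on $Q_{2^{-m}}$
\[
g(x)=\Phi_m\big(2^{-m}g^{(m)}(2^mx)\big),\qquad \Phi_m=e^{\tilde\zeta_0}\circ\dots\circ e^{\tilde\zeta_{m-1}} .
\]
The coefficients of $\tilde\zeta_j$ are at most $C2^{-j}\eta$, which is summable. By Gronwall's inequality the $C^2$ norm of $\Phi_m-\id$ on $Q_2$ is at most $C\eta$, uniformly in $m$. Moreover $\Phi_m-\id$ depends only on $z$, and the argument of $\Phi_m$ above differs from $x$ by at most $C4^{-m}\eta$. So on $Q_{2^{-m}}$ the map $g-\id$ is within $C4^{-m}\eta$ of an affine function of $z$ with slope at most $C\eta$.

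Apply this to the vertical symmetry on $Q_{3/4}$ found in the first part, on every cube $a+Q_{1/4}$ with $a\in Q_{1/2}$. The slopes at two consecutive scales differ by $O(2^{-m})$. Hence they converge, and the map is differentiable at $a$. The slopes at scale $m$ at two centres of distance at most $2^{-m-3}$ also differ by $O(2^{-m})$. Hence the derivative is continuous. The $t$-derivatives of the $z$-part vanish, so this part is a $C^1$ map $h(z)$ with $\|Dh-I\|\le C\eta_0\le1/2$. By Lemma \ref{lem:rat} it is rational.
\end{proof}

\subsubsection*{Step 7: arbitrary symmetries}

Let $g$ be a symmetry and $x_0$ a point of its domain. Choose a cube $Q$ with centre $x_0$ such that the closure of the doubled cube $2Q$ lies in the domain. If symmetries $\chi_s$ of $\R^p$ tend locally uniformly to the identity as $s\to0$, then $g^{-1}\chi_sg\to\id$ uniformly on $2Q$. So for small $s$ this map has on $Q$ the form given in Lemma \ref{lem:near}.

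\textit{The $t$-part.} Fix $i$ and a number $c$ in the open interval $t_i(g(Q))$. Let $\chi_s$ replace $t_i$ by $t_i+s(t_i-c)_+$. For $|s|<1$ this is a symmetry by \eqref{eq:mono}. For small $s\ne0$ the set of fixed points of $g^{-1}\chi_sg$ in $Q$ is
\[
F_c=\{x\in Q:t_i(g(x))\le c\}.
\]
It has interior points. So the $z$-part of $g^{-1}\chi_sg$, being rational, is the identity. Hence $F_c$ is a product set in which only the $t$-coordinates are restricted. Using $(c-t_i)_+$, the same holds for $F_c'=\{x\in Q:t_i(g(x))\ge c\}$.

Both are proper subsets of $Q$, and they cover $Q$. If $F_c$ restricted one coordinate and $F_c'$ a different one, some point would lie in neither. So both restrict one and the same coordinate. It does not depend on $c$, because the $F_c$ are nested, non-empty and proper. Therefore $t_i\circ g=g_i(t_{\sigma(i)})$ on $Q$ for some index $\sigma(i)$. Since $g$ is open, $g_i$ is strictly monotone and $\sigma$ is a permutation.

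\textit{The $z$-part.} We have just seen that $g^{-1}\chi_sg$ fixes $z$ for all small $s$. Taking $c<t_i(g(x_0))$ shows that $z\circ g^{-1}$ is constant near $g(x_0)$ on the line with direction $\partial_i$. As $x_0$ and $i$ are arbitrary, $z\circ g^{-1}$ is locally independent of $t$. The same argument applies to the symmetry $g^{-1}$, so $z\circ g$ is locally independent of $t$ too.

The permutation $\sigma$ is locally constant, and the slices of a convex set are connected. So on every open convex subset of its domain,
\[
g(t,z)=(g_1(t_{\sigma(1)}),\dots,g_k(t_{\sigma(k)}),h(z)).
\]

\textit{Differentiability of $h$.} On the $z$-projection of $2Q$ the map $h$ is a homeomorphism onto an open set. Conjugate the translations by small $v\in\R^q$ with $g$. By Lemma \ref{lem:near} the maps $\psi_v(z)=h^{-1}(h(z)+v)$ are $C^1$ on the $z$-projection of $Q$, with $\|D\psi_v-I\|\le1/2$. Let $\rho$ be a smooth probability density with small support around $0$. Then $\Psi=\int\rho(v)\psi_v\,dv$ is $C^1$ with $\|D\Psi-I\|\le1/2$, so it is a $C^1$ diffeomorphism onto its image. Furthermore
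\[
\Psi(h^{-1}(z'))=\int\rho(v)\,h^{-1}(z'+v)\,dv
\]
is smooth in $z'$. Thus $h^{-1}$ is $C^1$ near $z(g(x_0))$. Exchanging $g$ and $g^{-1}$ shows that $h$ is $C^1$ as well, and Lemma \ref{lem:rat} applies locally.

Finally let $g\in\G$, so that $U_g$ is convex. For $f\in E$ the function $(f\circ h)/|\det Dh|$ agrees locally with elements of $E$. Its domain is connected, so it agrees with a single one. The resulting linear map of $E$ is injective, hence bijective. This is \eqref{eq:nf} with $w=1/|\det Dh|$. \qed

\subsection{Proof of Corollary \ref{cor:cop} (Uniqueness and maximality)}\label{sec:proofcop}

Let $\G_i$ consist of all transformations which leave $d$ invariant in the $i$th argument. By the proof of Theorem \ref{thm:exist} it is not blind. Conjugating the translations with the logarithm gives the symmetries which replace one coordinate $x_j$ by $\log(\exp(x_j)+s)$. So $\exp(-x_j)\,\partial/\partial x_j$ is tangent, and by Lemma \ref{lem:flow}(iii) so are all the fields $x_j^m\,\partial/\partial x_j$. Hence in Lemma \ref{lem:alg} we have $k=d_i$, and the $t_j$ are the original coordinates. Step 7 gives the second claim.

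By \eqref{eq:mono} and \eqref{eq:insep}, a configuration is inseparable from its image under coordinatewise non-decreasing maps. We apply Lemma \ref{lem:insep} to the marginal distribution functions, one vector at a time. All the vectors which occur have densities, because they are absolutely continuous with respect to the product of their univariate marginals. This gives the first claim. \qed

\subsection{Proof of Theorem \ref{thm:range} (Range)}\label{sec:proofrange}

We prove the inequality on each line parallel to the last axis. Fix $u\in(0,1)^{n-1}$, and assume for the notation that $u_1$ is its smallest coordinate. Put
\[
a_j=1-u_j,\qquad \pi=\prod_ju_j,\qquad m=u_1,\qquad w=\Big(1-\sum_ja_j\Big)_+,\qquad b=C(u,1)\in[w,m].
\]
The function $G(v)=C(u,v)-\pi v$ has slopes in $[-\pi,1-\pi]$, and $G(0)=0$, $G(1)=b-\pi$. Let $\mu(s)$ be the length of $\{v:|G(v)|>s\}$. Then $\int_0^1\varphi(|G|)\,dv=\varphi(0)+\int_0^1\varphi'\mu\,ds$.

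Let $b\ge\pi$ and $\mu(s)>0$. If $G<-s$ somewhere, then $G$ descends from $0$ to $-s$ and later rises back to $0$. So it stays in $[-s,s]$ on a set of length at least $s/\pi+s/(1-\pi)$. Otherwise it rises from $0$ to $s$ and, if $s>b-\pi$, later descends from $s$ to $b-\pi$. In both cases
\begin{equation}\label{eq:plus}
\mu(s)\le\Big(1-\frac{s}{\pi(1-\pi)}+\frac{\min(s,b-\pi)}{\pi}\Big)_+\le\mu_+(s),
\end{equation}
where $\mu_+$ is the middle expression with $b=m$. Direct calculation shows that $\mu=\mu_+$ for $C=M$.

If $b<\pi$, the same argument for $-G$ gives
\[
\mu(s)\le\mu_-(s)=\Big(1-\frac{s}{\pi(1-\pi)}+\frac{\min(s,\pi-w)}{1-\pi}\Big)_+ ,
\]
and $\mu_-(s)$ is the length of $\{v:\pi v-(v+w-1)_+>s\}$. It remains to compare $\mu_-$ with $\mu_+$. We have
\begin{equation}\label{eq:peak}
\frac m\pi-m\ge1+\sum_{j\ge2}a_j-m=\sum_ja_j\ge1-w,
\end{equation}
which is equivalent to $(m-\pi)/\pi\ge(\pi-w)/(1-\pi)$. For $\pi\le1/2$ this gives $\mu_-\le\mu_+$.

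Let $\pi>1/2$ and $s_0=\pi(\pi-w)/(1-\pi)$. Then $\mu_+\le\mu_-$ for $s\le s_0$, and by \eqref{eq:peak} $\mu_+\ge\mu_-$ for $s\ge s_0$. With $\varphi'$ the right derivative, it follows that
\[
\int\varphi'(\mu_+-\mu_-)\,ds\ge\varphi'(s_0)\int(\mu_+-\mu_-)\,ds=\frac{\varphi'(s_0)}2\,(1-a_1^2+w^2-2\pi).
\]
Here $\sum_ja_j\le-\log\pi<1$, so $w=1-\sum_ja_j$. Bonferroni's inequality $\pi\le1-\sum_ja_j+\sum_{j<l}a_ja_l$ shows that the last bracket is at least $\sum_{j\ge2}a_j^2$. Integration over $u$ proves the inequality.

Now let $n\ge3$ and let $\varphi$ be strictly increasing, so that $\varphi'>0$ on $(0,1)$. We show that the inequality on the line is strict whenever $b<m$.
\begin{itemize}
\item If $\pi\le b<m$, the second inequality in \eqref{eq:plus} is strict for $b-\pi<s<m-\pi$.
\item If $b<\pi\le1/2$, we use that \eqref{eq:peak} is now strict. So the support $[0,m(1-\pi)]$ of $\mu_+$ is longer than the support $[0,\pi(1-w)]$ of $\mu_-$.
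\item If $b<\pi$ and $\pi>1/2$, then $s_0>0$ and $\sum_{j\ge2}a_j^2>0$.
\end{itemize}
Thus equality forces $C(u,1)=\min_ju_j$ for almost all $u$. By symmetry any $n-1$ of the variables are comonotone, and so $C=M$. \qed

\end{document}
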